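# The Number of Convex Majorants Needed to Capture the Local Minimizers of a Smooth Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ have $C^s$ norm at most one on the ball of radius 2 in $\mathbb R^n$. We ask how many convex functions $f_i\geqslant f$ are needed for $\min_i f_i$ to be within $\varepsilon$ of $f$ at every local solution, in the unit ball, of every problem

$$\text{Minimize } f(x)-\langle y,x\rangle\quad\text{for}\quad Tx=b,\qquad \operatorname{rank}T\leqslant q .$$

For all $0\leqslant q\leqslant n$ and $s>0$, the worst-case number is $\varepsilon^{-e+o(1)}$, where

$$e=\max\Big\{\frac ns,\ \frac q2+\frac{n-q}{s},\ \frac{n+q-1}{4}\Big\}.$$

This bounds the number of convex pieces of the objective in an approximate Lemaire–Volle duality formula. We also construct, for large $n$, a quartic polynomial whose Hessian has at most two negative eigenvalues on a convex body, and whose uniform approximation on that body needs at least $\varepsilon^{-cn}$ convex functions for small $\varepsilon$.

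**Key words:** Lower envelope of convex functions, Duality, Strict inequality constraint, Hessian index, Global optimization

## 1. Introduction

Lemaire and Volle [9] gave a duality formula for minimizing $f+g$ under the constraint $h+k<0$, where $g,k$ are convex and $f=\inf_{i\in I}f_i$, $h=\inf_{j\in J}h_j$ are lower envelopes of convex functions. Each pair of indices contributes one convex program to their formula. For a Lipschitz function $f$ they take $I$ to be the whole space. We ask how small $I$ can be when an error $\varepsilon$ is accepted.

If the family $(f_i)$ has to serve for every convex $g$, it must approximate $f$ everywhere. Less is needed for the problems

$$(\mathcal P):\quad \text{minimize } f(x)-\langle y,x\rangle+g(Tx)\quad\text{for}\quad h(Tx)+k(Tx)<0,\ x\in X,$$

where $X$ is a fixed polytope and $T:\mathbb R^n\to\mathbb R^q$ is linear. We look for one family, depending on $f$ but not on $y,T,g,h,k$, whose envelope is within $\varepsilon$ of $f$ at all local solutions of all these problems.

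Earlier work concerns approximation at every point. Exact representations by convex majorants are studied in [5], and finite ones are used in [1], with signs reversed, as piecewise-concave approximations. For smooth $f$, quadratic majorants give the rate $\varepsilon^{-n/2}$ (see [4]). For a quadratic $f$ with $d$ negative eigenvalues, the method of Vavasis [13] gives $\varepsilon^{-d/2}$. Pirani's results [12], applied to $-f$, give the same rate when $f$ becomes convex after adding a positive semidefinite quadratic form of rank $d$. In general, however, $d=n$.

Our main result, Theorem 4.2, determines the exponent for all $n$, $q$ and $s$, with no assumption on the signs of the eigenvalues. For example, the local minimizers of all linear perturbations of a $C^\infty$ function are captured with exponent $(n-1)/4$ instead of $n/2$, and a quartic polynomial shows that this cannot be lowered. The proof reduces the problem to Taylor polynomials, following Yomdin [15], and uses an induction on scales of the kind found in decoupling theory [10]. Its main step joins many separate cells under a single convex majorant.

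## 2. Some facts and notations on convex majorants

We write $B_r$ for the closed Euclidean ball of radius $r$ about the origin, and $Q[\xi]=\langle Q\xi,\xi\rangle$ for a symmetric matrix $Q$. The *index* of $Q$ is its number of negative eigenvalues. The letters $c,C$ denote positive constants that may change from line to line.

For $s>0$ put $p=\lceil s\rceil-1$. The norm $\|f\|_s$ is the largest of the suprema on $B_2$ of the operator norms of $D^jf$, $0\leqslant j\leqslant p$, and of the Hölder constant of exponent $s-p$ of $D^pf$ on $B_2$. Thus $s=1$ is the Lipschitz case.

Let $M_q(f)$ be the set of $x\in B_1$ that locally minimize $f-\langle y,\cdot\rangle$, for some $y$, on some affine subspace of codimension at most $q$. If $f$ is of class $C^2$, then

$$M_q(f)\subset E_q(f):=\{x\in B_1:\nabla^2f(x)\text{ has index at most }q\},$$

and $E_q(f)$ is compact.

Let $f$ be continuous on a compact convex set $K$, which is $B_2$ unless otherwise stated, and let $E\subset K$. We denote by $N(f,E,\varepsilon)$ the least number of finite convex functions $f_i$ on $\mathbb R^n$ such that

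$$f_i\geqslant f\ \text{ on }K,\qquad \min_if_i\leqslant f+\varepsilon\ \text{ on }E .$$

For finitely many points $a_i\in K$ and weights $t_i\geqslant0$ of sum one, put

$$J_f(t,a)=\sum_it_if(a_i)-f(z),\qquad z=\sum_it_ia_i .$$

Call $S\subset K$ an *$\varepsilon$-Jensen set* if $J_f(t,a)\geqslant-\varepsilon$ whenever all the $a_i$ lie in $S$. Let $\nu(f,E,\varepsilon)$ be the least number of such sets covering $E$. This number is unchanged by affine changes of variables and by adding an affine function to $f$.

LEMMA 2.1. *One has $N(f,E,2\varepsilon)\leqslant\nu(f,E,\varepsilon)\leqslant N(f,E,\varepsilon)$.*

*Proof.* If $f_i\geqslant f$ is convex, then $\{x\in K:f_i(x)\leqslant f(x)+\varepsilon\}$ is $\varepsilon$-Jensen. This gives the second inequality.

For the first, choose $C$ such that $f(x)\leqslant f(z)+\varepsilon+C|x-z|$ on $K\times K$. Given a nonempty $\varepsilon$-Jensen set $S$, define

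$$f_S(x)=2\varepsilon+\inf\Big\{\sum t_if(a_i)+C\Big|x-\sum t_ia_i\Big|\Big\},$$

the infimum running over the convex combinations of points of $S$. This function is finite and convex. It satisfies $f_S\geqslant f$ on $K$ and $f_S\leqslant f+2\varepsilon$ on $S$. □

LEMMA 2.2. *Let $S_1,\dots,S_m\subset K$ be convex. Suppose that $J_f(t,a)\geqslant0$ for all weights $t$ and all $a_1\in S_1,\dots,a_m\in S_m$. Then*

$$\nu\Big(f,E\cap\bigcup_iS_i,\varepsilon\Big)\leqslant\max_i\nu(f,E\cap S_i,\varepsilon).$$

*Proof.* If $U_i\subset S_i$ is $\varepsilon$-Jensen for each $i$, then so is $\bigcup_iU_i$. To see this, group the terms of a convex combination according to $i$, and apply the hypothesis to the barycenters of the groups. Now cover each $E\cap S_i$ by $\varepsilon$-Jensen subsets of $S_i$, and unite the first sets of these covers, then the second sets, and so on. □

For $f$ of class $C^2$, Taylor's formula gives

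$$J_f(t,a)=\sum_it_i\int_0^1(1-\tau)\,\nabla^2f\big(z+\tau(a_i-z)\big)[a_i-z]\,d\tau. \tag{1}$$

In particular, if $\nabla^2f\succeq Q$ on the convex hull of the $a_i$, for a constant matrix $Q$, then

$$J_f(t,a)\geqslant\frac12\sum_it_iQ[a_i-z]=\frac14\sum_{i,j}t_it_jQ[a_i-a_j]. \tag{2}$$

A finite family of convex sets $S_i\subset B_2$ will be called *separated for $f$* if, for some $c>0$,

$$J_f(t,a)\geqslant c\sum_{i\ne j}t_it_j\qquad\text{for all weights } t \text{ and all } a_i\in S_i. \tag{3}$$

By (2), the hypothesis of Lemma 2.2 then holds for every function whose Hessian is within $c/4$ of $\nabla^2f$ on $B_2$.

## 3. General lower bounds

Say that two points are in *$\varepsilon$-conflict* if, somewhere on the segment joining them, $f$ exceeds its chord by more than $\varepsilon$. Such points cannot lie in the same $\varepsilon$-Jensen set. Hence the size of any pairwise conflicting subset of $E$ is a lower bound for $N(f,E,\varepsilon)$. This is a quantitative form of the midpoint argument of [11].

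PROPOSITION 3.1. *Let $0\leqslant j\leqslant q$. For every small $\varepsilon$ there is a smooth $f$ with $\|f\|_s\leqslant1$ and*

$$N(f,M_q(f),\varepsilon)\geqslant c\,\varepsilon^{-j/2-(n-j)/s}.$$

*Proof.* For $0<\delta<1$ and $(x,b)\in\mathbb R^{n-j}\times\mathbb R^j$, put

$$f(x,b)=c_0\Big(\delta^s\sum_{l=1}^{n-j}\sin^2(\pi x_l/\delta)-|b|^2\Big).$$

A suitable $c_0=c_0(n,s)>0$ gives $\|f\|_s\leqslant1$. Each point of $(\delta\mathbb Z^{n-j}\times\delta^{s/2}\mathbb Z^j)\cap B_1$ minimizes $f$ when $b$ is held fixed, so it belongs to $M_q(f)$.

Take two of these points. If their $x$-components differ, some $x_l/\delta$ passes through a half-integer on the segment between them, and there $f$ exceeds its chord by at least $c_0\delta^s$. Otherwise it does so by at least $c_0\delta^s/4$ at the midpoint. Choose $\delta$ so that $\varepsilon=c_0\delta^s/5$ and count the points. □

The next bound does not decrease with $s$. It holds even if only optimal values have to be reproduced. For $q<n$ and $(x,b)\in\mathbb R^{n-q}\times\mathbb R^q$, put

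$$F(x,b)=w(x)^2-|b|^2,\qquad w(x)=\tfrac14-|x|^2 .$$

PROPOSITION 3.2. *For small $\varepsilon$ one has $N(F,M_q(F),\varepsilon)\geqslant c\,\varepsilon^{-(n+q-1)/4}$.*

*Moreover, let $X\supset B_{3/4}$ be compact and convex. The same lower bound holds for the size of any finite family of convex functions $f_i\geqslant F$ on $X$ such that, for all $y$ and all $|b|\leqslant1/2$,*

$$\min_i\inf_{x:(x,b)\in X}\big(f_i(x,b)-\langle y,x\rangle\big)\leqslant\inf_{x:(x,b)\in X}\big(F(x,b)-\langle y,x\rangle\big)+\varepsilon. \tag{4}$$

*Proof.* At the midpoint of $(x,b)$ and $(x',b')$, the function $F$ exceeds its chord by

$$\Big(\frac{w(x)+w(x')}2+\frac{|x-x'|^2}4\Big)^2-\frac{w(x)^2+w(x')^2}2+\frac{|b-b'|^2}4 .$$

Suppose that $|w(x)|,|w(x')|\leqslant2\sqrt\varepsilon$. Then the two points are in $2\varepsilon$-conflict as soon as $|x-x'|\geqslant5\varepsilon^{1/4}$ or $|b-b'|\geqslant5\sqrt\varepsilon$.

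Let $u$ run over a maximal $10\varepsilon^{1/4}$-separated subset of the sphere $\{w=0\}$, and $b$ over a maximal $5\sqrt\varepsilon$-separated subset of $\{|b|\leqslant1/2\}$. There are at least $c\,\varepsilon^{-(n-q-1)/4-q/2}$ pairs $(u,b)$. They lie in $M_q(F)$ and are pairwise in conflict, which proves the first assertion.

For each pair, apply (4) with $y=\sqrt\varepsilon\,u$. We obtain $i$ and $x$ such that $f_i(x,b)-\langle y,x\rangle$ is at most $2\varepsilon$ above the infimum on the right. Therefore $f_i(x,b)\leqslant F(x,b)+2\varepsilon$, and comparison with $(u,b)$ gives

$$w(x)^2+\tfrac12\sqrt\varepsilon\,\big(w(x)+|x-u|^2\big)\leqslant2\varepsilon .$$

Completing the square yields $|w(x)|\leqslant2\sqrt\varepsilon$ and $|x-u|^2\leqslant5\sqrt\varepsilon$. The points $(x,b)$ obtained from different pairs are thus in $2\varepsilon$-conflict, so their indices $i$ are different. □

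## 4. Sharp upper bounds

Let $e=e(n,q,s)$ be the exponent displayed in the abstract. For the moment assume $s>2$. Fix $\alpha>e$ and write

$$\alpha=\beta+\gamma,\qquad \beta>q/2,\qquad \gamma>(n-q)/s. \tag{5}$$

A *cell* is a compact convex set with nonempty interior that meets $B_1$ and has diameter at most $1/(2n)$. Given a polynomial $P$, a *class of type $(\mu,d)$*, where $\mu>0$ and $0<d\leqslant1$, is a finite family of cells with the following properties:

- the family is separated for $P$;
- each cell has diameter at most $d$;
- on each cell, $P$ is within $\mu$ of an affine function.

The *weight* of the class is $\mu^\alpha+\mu^\beta d^{s\gamma}$. It does not depend on the number of cells in the class.

LEMMA 4.1. *For every polynomial $P$ and every $\eta>0$, there are finitely many classes, of total weight at most $\eta$, such that the interiors of their cells cover $E_q(P)$.*

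*Proof.* Call a subset of $E_q(P)$ *negligible* if it has such a cover for every $\eta>0$. It suffices to write $E_q(P)$ as a countable union of negligible sets. We can then cover the $l$-th set with weight $2^{-l}\eta$ and extract a finite subcover by compactness. In the constructions below, sets that miss $B_1$ or have empty interior are discarded.

Put $H=\nabla^2P$, and let $m^*$ be the largest rank of $H$ on $\mathbb R^n$. Given a base point $\bar x$, let $V_+,V_-,V_0$ be the positive, negative and null spectral subspaces of $H(\bar x)$. Put $V=V_+\oplus V_-$ and write $\xi=\xi_++\xi_-+\xi_0$ accordingly. Lattices in $V$ are taken in an orthonormal eigenbasis. If $\bar x\in E_q(P)$, then $\dim V_-\leqslant q$.

*Step 1: points of rank less than $m^*$.* Fix integers $m<m^*$ and $l\geqslant1$. Let $Z$ be the set of points of $E_q(P)$ where $H$ has rank $m$ and all its nonzero eigenvalues have modulus at least $1/l$. We show that $Z$ is negligible. Constants may depend on $P$ and $l$, but not on the small parameter $r$.

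The set $Z$ lies in the zero set of a nonzero polynomial, namely a minor of $H$ of order $m^*$. The $r$-neighborhood of a bounded part of such a zero set has volume $O(r)$ [14]. Hence $Z$ is covered by $Cr^{1-n}$ balls of radius $r$ centered in $Z$. Let $\bar x$ be one of the centers.

Suppose that $x\in Z$ and $|x-\bar x|\leqslant r$. The block of $H(x)$ on $V$ has a bounded inverse, and the blocks between $V$ and $V_0$ are $O(r)$. Since $H(x)$ has rank $m=\dim V$, the Schur complement of the first block vanishes. Thus the block of $H(x)$ on $V_0$ is $O(r^2)$.

Let $\widetilde H$ be the first-order Taylor expansion of $H$ at $\bar x$, and put

$$D=\big\{x:\ |x-\bar x|\leqslant2r,\ \ |\widetilde H(x)[v]|\leqslant C_0r^2|v|^2\ \text{ for all }v\in V_0\big\}.$$

This set is convex. For $C_0$ large, its interior contains every point of $Z$ within distance $r$ of $\bar x$. On $D$ the block of $H$ on $V_0$ is $O(r^2)$, and $H-H(\bar x)=O(r)$. Young's inequality gives, for $x\in D$,

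$$c|\xi_+|^2-C\big(|\xi_-|^2+r^2|\xi_0|^2\big)\leqslant H(x)[\xi]\leqslant C\big(|\xi_+|^2+|\xi_-|^2+r^2|\xi_0|^2\big). \tag{6}$$

For $u$ in the lattice of mesh $r^2$ in $V$, put

$$S_u=\{x\in D:\ |(x-\bar x)_++(x-\bar x)_--u|\leqslant nr^2\}.$$

The interiors of these sets cover the interior of $D$. Each has diameter at most $4r$. By (6), $P$ is within $Cr^4$ of an affine function on each of them.

Fix a large integer $\ell$. Put $S_u$ and $S_{u'}$ in the same class when $u_-=u'_-$ and the integer coordinates of $u_+$ and $u'_+$ agree modulo $\ell$. Since $|u_-|=O(r)$, there are at most $Cr^{-q}$ classes. If $\xi$ joins points of two different cells of one class, then

$$|\xi_+|\geqslant(\ell-2n)r^2,\qquad|\xi_-|\leqslant2nr^2,\qquad|\xi_0|\leqslant4r .$$

For $\ell$ large, independently of $r$, the left side of (6) is then at least $r^4$. By (2), each class is separated.

Summing over the centers $\bar x$, the total weight is at most

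$$Cr^{1-n-q}\big(r^{4\alpha}+r^{4\beta+s\gamma}\big).$$

This tends to zero with $r$, because $4\alpha>n+q-1$ and $4\beta+s\gamma>n+q$.

*Step 2: points of rank $m^*$.* Let $\bar x\in E_q(P)$ be such a point, and take it as the origin of coordinates. We show that it has a negligible neighborhood in $E_q(P)$. Countably many such neighborhoods cover all these points, so this will finish the proof.

Near $0$ the rank of $H$ is constant. We use the classical fact that the fibers of a gradient map of constant rank are locally affine subspaces, parallel to the kernel of the Hessian (see [7]). Accordingly, every point near $0$ can be written uniquely as

$$x=u+\Lambda(u)v+v,\qquad u=u(x)\in V,\quad v=v(x)\in V_0,$$

with $u,v$ small. Here $\Lambda(u):V_0\to V$ is linear, depends smoothly on $u$, and vanishes at $u=0$. On the leaf with parameter $u$, the gradient of $P$ is constant and $\ker H$ is the graph of $\Lambda(u)$.

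Let $\pi_u$ be the linear projection onto $V$ along that graph. Fix a small $\rho>0$. The $O$-constants below depend neither on $\rho$ nor on the parameter $r\leqslant\rho$. For $|u|,|x|=O(\rho)$,

$$\pi_u(x)-u=u(x)-u+\big(\Lambda(u(x))-\Lambda(u)\big)v(x)=u(x)-u+O\big(\rho\,|u(x)-u|\big). \tag{7}$$

For $u$ in the lattice of mesh $r/(2n)$ in $V$, with $|u|\leqslant\rho$, put

$$S_u=\{x:\ |v(x)|\leqslant\rho,\ |\pi_u(x)-u|\leqslant r\},$$

where $v(x)$ is the orthogonal projection of $x$ on $V_0$. These sets are convex and have diameter $O(\rho)$. By (7), their interiors cover the neighborhood $\{|u(x)|<\rho/2,\ |v(x)|<\rho\}$, and $|u(x)-u|\leqslant2r$ on $S_u$. Every point of $S_u$ is within $r$ of the leaf with parameter $u$, along which $P$ has a single tangent affine function. So $P$ is within $Cr^2$ of that function on $S_u$.

Form classes by the same rule as in Step 1. There are at most $Cr^{-q}$ of them. If $V_+=\{0\}$, each class has one cell and is trivially separated. Otherwise, choose one point $a_i$ in each cell of a class and put $u_i=u(a_i)$. For $i\neq j$, the vector $u_i-u_j$ is within $4r$ of a vector of $V_+$ of length at least $\ell r/(2n)$. For $\ell$ large this gives

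$$|u_i-u_j|\geqslant r,\qquad H(0)[u_i-u_j]\geqslant c|u_i-u_j|^2, \tag{8}$$

with $c$ independent of $\rho$ and $r$.

Given weights $t$, put

$$z=\sum_jt_ja_j,\qquad \bar u=\sum_jt_ju_j,\qquad \sigma_i=\sum_jt_j|u_i-u_j| .$$

Averaging (7) over $x=a_j$, with $u=u_i$, gives

$$\pi_{u_i}(z-a_i)=\bar u-u_i+O(\rho\sigma_i).$$

Let $x$ lie on the segment $[z,a_i]$. Then $\pi_{u_i}(x)-u_i=O(\sigma_i)$, so $|u(x)-u_i|=O(\sigma_i)$ by (7). The $V_0$-component of $z-a_i$ has length at most $2\rho$, and hence also

$$\pi_{u(x)}(z-a_i)=\bar u-u_i+O(\rho\sigma_i).$$

Since $\pi_{u(x)}$ projects along $\ker H(x)$ and $H(x)=H(0)+O(\rho)$, we obtain

$$H(x)[a_i-z]=H(0)[u_i-\bar u]+O(\rho\sigma_i^2).$$

Insert this in (1) and use $\sigma_i^2\leqslant\sum_jt_j|u_i-u_j|^2$. The result is

$$J_P(t,a)\geqslant\sum_{i,j}t_it_j\Big(\tfrac14H(0)[u_i-u_j]-C\rho|u_i-u_j|^2\Big).$$

By (8), the class is separated if $\rho$ was chosen small enough.

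With $\rho$ fixed, the total weight is at most $Cr^{-q}(r^{2\alpha}+r^{2\beta})$. By (5), this tends to zero with $r$. □

We can now prove the main result.

THEOREM 4.2. *Let $n\geqslant1$, $0\leqslant q\leqslant n$, $s>0$, and*

$$e=\max\Big\{\frac ns,\ \frac q2+\frac{n-q}s,\ \frac{n+q-1}4\Big\}.$$

*For every $\alpha>e$ there are $c,C>0$ such that, for all small $\varepsilon$,*

$$c\,\varepsilon^{-e}\leqslant\sup_{\|f\|_s\leqslant1}N(f,M_q(f),\varepsilon)\leqslant C\varepsilon^{-\alpha}.$$

*If $s>2$, the same holds with $E_q(f)$ in place of $M_q(f)$.*

*Proof.* The lower bound follows from Proposition 3.1 with $j=0$ and $j=q$, and from Proposition 3.2 after normalizing $F$. When $q=n$, the third term of $e$ is smaller than the second and is not needed.

If $s\leqslant2$, then $e=n/s$. Cover $B_1$ by $C\varepsilon^{-n/s}$ balls on each of which $f$ is within $\varepsilon/4$ of an affine function. These balls are $\varepsilon/2$-Jensen, and Lemma 2.1 gives the upper bound.

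Assume from now on that $s>2$. For $0<B\leqslant A$, let $\mathcal G(A,B)$ be the set of functions $f=\varphi+P+R$ on $B_2$, where $\varphi$ is affine, $P$ is a polynomial of degree at most $p$, $\|P\|_s\leqslant A$ and $\|R\|_s\leqslant B$. Put

$$W(A,B)=\sup_{f\in\mathcal G(A,B)}\nu(f,E_q(f),1),\qquad \Phi(A,B)=\theta A^\alpha+A^\beta B^\gamma,$$

where $\theta>0$ will be chosen below.

We claim that there is a constant $C_*$ with the following property. For each $f\in\mathcal G(A,B)$ there is a list of at most $C_*$ pairs $(A_l,B_l)$, with $0<B_l\leqslant A_l\leqslant A/2$, such that

$$\nu(f,E_q(f),1)\leqslant\sum_lW(A_l,B_l),\qquad\sum_l\Phi(A_l,B_l)\leqslant\tfrac12\Phi(A,B). \tag{9}$$

We shall use two facts about an invertible affine map $L$ with $L(B_2)\subset B_2$ whose linear part has norm $\lambda\leqslant1$. First, the index is invariant under $L$, so

$$\nu\big(f,E_q(f)\cap L(B_1),1\big)\leqslant\nu\big(f\circ L,E_q(f\circ L),1\big).$$

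Second, by Taylor's formula, $R\circ L$ is the sum of an affine function, a polynomial of degree at most $p$ and norm at most $C\lambda^2\|R\|_s$, and a remainder of norm at most $C\lambda^s\|R\|_s$. Here $C$ depends only on $n$ and $s$. The same applies to $P$, with no remainder.

*Case 1: $B\leqslant\tau A$, for a constant $\tau>0$ that we now define.* Fix a small $\eta>0$. Apply Lemma 4.1 to each polynomial $P_0$ of degree at most $p$ with $\|P_0\|_s\leqslant1$. Choose $\tau(P_0)>0$, smaller than all the numbers $\mu$ of the resulting classes, so that every $\psi$ with $\|\psi-P_0\|_s\leqslant2\tau(P_0)$ has two properties:

- the cells still cover $E_q(\psi)$;
- each class satisfies the hypothesis of Lemma 2.2 for $\psi$.

The first can be achieved because $\nabla^2P_0$ has index greater than $q$ on the compact part of $B_1$ lying outside the interiors of the cells. The second follows from the remark after (3).

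By compactness, finitely many of the open balls of center $P_0$ and radius $\tau(P_0)$ cover the unit ball of the space of these polynomials. Let $\tau$ be the least of their radii.

If $B\leqslant\tau A$, then for one of these centers $P/A$ is within $\tau(P_0)$ of $P_0$, and $(f-\varphi)/A$ is within $2\tau(P_0)$ of $P_0$. Let $S$ be a cell in a class of type $(\mu,d)$ for $P_0$. John's theorem [8] gives an invertible affine map $L$ with

$$L(B_{1/n})\subset S\subset L(B_1).$$

Its linear part has norm at most $\frac n2\operatorname{diam}S\leqslant\frac14$, so $L(B_2)\subset B_2$.

The polynomial $P_0\circ L$ is within $\mu$ of an affine function on $B_{1/n}$. By equivalence of norms, it is within $C\mu$ of that function in $\|\cdot\|_s$. Since $\|P-AP_0\|_s\leqslant\mu A$ and $B\leqslant\mu A$, it follows that

$$f\circ L\in\mathcal G(C_1\mu A,\ C_1d^sB),\qquad C_1=C_1(n,s).$$

By Lemma 2.2, the first inequality in (9) holds with one pair $(C_1\mu A,C_1d^sB)$ for each class. Moreover,

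$$\Phi(C_1\mu A,C_1d^sB)\leqslant C_1^\alpha\big(\mu^\alpha+\mu^\beta d^{s\gamma}\big)\Phi(A,B).$$

Take $\eta$ so small that $C_1^\alpha\eta\leqslant1/2$ and $C_1\eta^{1/\alpha}\leqslant1/2$. The claim then holds in this case, whatever the value of $\theta$.

*Case 2: $B>\tau A$.* Cover $B_1$ by $C\delta^{-n}$ balls of radius $\delta\leqslant1/2$ centered in $B_1$. On each ball the rescaled function belongs to $\mathcal G(C\delta^2A,C\delta^sB)$. This gives the first inequality in (9), with

$$\sum_l\Phi(A_l,B_l)\leqslant C\theta\delta^{-n}A^\alpha+C\delta^{2\beta+s\gamma-n}A^\beta B^\gamma .$$

By (5), $2\beta+s\gamma>n$. Fix $\delta$ so small that $A_l\leqslant A/2$ and the last term is at most $A^\beta B^\gamma/4$. Then fix $\theta$ so that $C\theta\delta^{-n}\leqslant\tau^\gamma/4$. Since $B>\tau A$, the first term is also at most $A^\beta B^\gamma/4$. The claim is proved.

We now show that

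$$W(A,B)\leqslant1+C_2\Phi(A,B),\qquad C_2=2\cdot4^\alpha C_*/\theta .$$

If $A\leqslant1/4$, then $|f-\varphi|\leqslant1/2$, so $W(A,B)\leqslant1$. If $A>1/4$ and the bound is known up to $A/2$, then (9) gives

$$W(A,B)\leqslant C_*+\tfrac12C_2\Phi(A,B)\leqslant C_2\Phi(A,B).$$

The bound follows by induction on the dyadic size of $A$.

Finally, if $\|f\|_s\leqslant1$, then $2f/\varepsilon\in\mathcal G(2/\varepsilon,2/\varepsilon)$. Hence $\nu(f,E_q(f),\varepsilon/2)\leqslant C\varepsilon^{-\alpha}$, and Lemma 2.1 completes the proof. □

REMARK. If $q\leqslant n-2$, the exponent equals $(n+q-1)/4$ for all $s\geqslant4+4/(n-q-1)$. Smoothness beyond this order does not lower it.

## 5. Applications

### 5.1. A DUALITY FORMULA WITH FINITELY MANY MAJORANTS

We return to $(\mathcal P)$. The functions $g$, $k$ and $h_j$ $(j\in J)$ are convex and extended-real-valued on $\mathbb R^q$, and $h=\inf_jh_j$. As in [9], we use the conventions $(+\infty)+(-\infty)=+\infty$, $0\cdot(+\infty)=+\infty$ and $0\cdot(-\infty)=0$.

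Let $J'$ be the set of $j\in J$ for which some $x\in X$ satisfies $g(Tx)<+\infty$ and $h_j(Tx)+k(Tx)<0$. For a finite family $(f_i)_{i\in I}$ of finite convex functions, put

$$v_I=\inf_{(i,j)\in I\times J'}\ \max_{\lambda\geqslant0}\ \inf_{x\in X}\big(f_i(x)-\langle y,x\rangle+g(Tx)+\lambda h_j(Tx)+\lambda k(Tx)\big).$$

By [9, Theorem 4.2], $v_I$ is the value of $(\mathcal P)$ with $f$ replaced by $\min_if_i$. No constraint qualification is required.

THEOREM 5.1. *Let $X\subset B_1$ be a polytope, $0\leqslant q\leqslant n$, $\|f\|_s\leqslant1$ and $\alpha>e(n,q,s)$. For every small $\varepsilon$ there is a family of at most $C(X,q,s,\alpha)\,\varepsilon^{-\alpha}$ finite convex majorants $f_i$ of $f$ such that, for all $y,T,g,h,k$ as above,*

$$v(\mathcal P)\leqslant v_I\leqslant v(\mathcal P)+\varepsilon. \tag{10}$$

*In addition, $\min_if_i\leqslant f+\varepsilon$ at every local solution of $(\mathcal P)$ with finite objective value.*

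*If $B_{3/4}\subset X$, $q\leqslant n-2$ and $s\geqslant4+4/(n-q-1)$, then no exponent smaller than $e(n,q,s)$ suffices, even for (10) alone.*

*Proof.* Let $G$ be a face of $X$ of dimension $n'\geqslant1$, and put $q'=\min(q,n')$. The affine hull of $G$ meets $B_1$ and $B_2$ in concentric balls whose radii have ratio at least two. After rescaling, Theorem 4.2 therefore applies to the restriction of $f$ to this hull.

Since $e(n',q',s)\leqslant e(n,q,s)$, Lemma 2.1 gives $C\varepsilon^{-\alpha}$ sets that are $\varepsilon/2$-Jensen and cover the set $M_{q'}$ of this restriction. Collect these sets over all faces, add the vertices as singletons, and let $(f_i)$ be the corresponding majorants from Lemma 2.1.

Suppose that $x$ locally minimizes $f-\langle y,\cdot\rangle$ on a slice $X\cap T^{-1}(b)$. Either $x$ is a vertex, or it lies in the relative interior of a face $G$ as above and belongs to the corresponding set $M_{q'}$. In both cases $\min_if_i(x)\leqslant f(x)+\varepsilon$. This proves the assertion on local solutions.

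Any feasible point can be replaced by a minimizer of $f-\langle y,\cdot\rangle$ on its slice, without changing the constraint or the term $g(Tx)$. Together with $f_i\geqslant f$, this proves (10).

For the last assertion, let $f$ be a small positive multiple of $F$. Take $T(x,b)=b$, $h=0$, $k=-1$, and let $g$ be the indicator function of a point. After rescaling, (10) implies (4), and Proposition 3.2 applies. □

### 5.2. OBJECTIVES WITH FEW NEGATIVE EIGENVALUES

Let $f\in C^\infty(B_2)$, and suppose that $\nabla^2f$ has index at most $q<n$ on a convex body $K\subset B_1$. Then $K\subset E_q(f)$, and Theorem 4.2 gives

$$N(f,K,\varepsilon)=O(\varepsilon^{-\alpha})\qquad\text{for every }\alpha>(n+q-1)/4. \tag{11}$$

Such a family serves for every convex $g$ with domain in $K$. The quadratic case [13] suggests the dimension-free exponent $q/2$ instead. We show that the linear growth in $n$ in (11) cannot be avoided, already for $q=2$. In this subsection, the majorants need only dominate $f$ on $K$.

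THEOREM 5.2. *There is an absolute constant $c>0$ such that, for all large $n$, there exist a convex body $K\subset\mathbb R^n$ and a polynomial $f$ of degree at most four with the following properties: $\nabla^2f$ has index at most two on $K$, and $N(f,K,\varepsilon)\geqslant\varepsilon^{-cn}$ for all small $\varepsilon$.*

*Proof.* By [2, Theorem 2.3], there is an absolute constant $C_0$ such that, for each $d$, some linear map $\mathcal A:\mathbb R^{d\times d}\to\mathbb R^m$ with $m\leqslant C_0d$ satisfies

$$\big|\,|\mathcal AZ|^2-\|Z\|_F^2\,\big|\leqslant\tfrac18\|Z\|_F^2\qquad\text{whenever }\operatorname{rank}Z\leqslant2,$$

where $\|\cdot\|_F$ is the Frobenius norm. Define a quadratic map $\Gamma:\mathbb R^d\to\mathbb R^{m+1}$ and a bilinear form $\Omega$ on $\mathbb R^{m+1}$ by

$$\Gamma(x)=\big(\mathcal A(xx^\top),|x|^2\big),\qquad \Omega(w,w')=\sum_{l\leqslant m}w_lw'_l-\tfrac34w_{m+1}w'_{m+1}.$$

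Polarization gives

$$\Big|\Omega\big(\Gamma(u),\Gamma(v)\big)-\langle u,v\rangle^2+\tfrac34|u|^2|v|^2\Big|\leqslant\tfrac18|u|^2|v|^2. \tag{12}$$

Let $K$ be the convex hull of $\{(x,\Gamma(x)):|x|\leqslant1\}$, and put

$$f(x,y)=\Omega(w,w),\qquad w=y-\Gamma(x).$$

Expanding along a direction $(\xi,\zeta)$, we find

$$\nabla^2f(x,y)[(\xi,\zeta)]=2\Omega(\omega,\omega)-4\Omega\big(w,\Gamma(\xi)\big),\qquad\omega=\zeta-D\Gamma(x)\xi. \tag{13}$$

If $(x,y)=\sum t_i(x_i,\Gamma(x_i))\in K$, then $w=\sum t_i\Gamma(x_i-x)$. Put $Z=\sum t_i(x_i-x)(x_i-x)^\top$. By (12),

$$\Omega\big(w,\Gamma(\xi)\big)\leqslant Z[\xi]-\tfrac58(\operatorname{tr}Z)|\xi|^2 .$$

The second largest eigenvalue of the positive semidefinite matrix $Z$ is at most $\frac12\operatorname{tr}Z$. So (13) is nonnegative when $\xi$ is orthogonal to a top eigenvector of $Z$ and $\omega_{m+1}=0$. These are two linear conditions on $(\xi,\zeta)$. Hence the index is at most two on $K$.

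The polynomial $f$ vanishes at $(x,\Gamma(x))$ and at $(x',\Gamma(x'))$. At their midpoint $w=\Gamma((x-x')/2)$, so (12) gives $f\geqslant|x-x'|^4/128$ there. A maximal $4\varepsilon^{1/4}$-separated subset of the unit ball of $\mathbb R^d$ thus yields at least $c_d\,\varepsilon^{-d/4}$ points in pairwise $\varepsilon$-conflict.

Take $d=\lfloor n/(C_0+2)\rfloor$, so that $d+m+1\leqslant n$. Restrict $f$ to the affine hull of $K$, and multiply $K$ by a cube in dummy variables to obtain a body in $\mathbb R^n$. Neither operation increases the index or removes a conflict. □

The exponent $q/2$ also fails when the index is bounded on the whole space. The example uses the space of $3\times3$ skew-symmetric matrices, the classical case in which noncommutative rank exceeds rank [3], and a determinant estimate in the spirit of [6].

PROPOSITION 5.3. *The polynomial $f(u,v,y)=|y-u\times v|^2$ on $\mathbb R^9$ has Hessian index at most two everywhere, and $N(f,B_1,\varepsilon)\geqslant c\,\varepsilon^{-3/2}$.*

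*Proof.* Put $w=y-u\times v$. As in (13), the Hessian in the direction $(\xi,\xi',\zeta)$ is $2|\omega|^2-4\langle w,\xi\times\xi'\rangle$. It is nonnegative when $w=0$. Otherwise it is nonnegative when $\xi\in\mathbb Rw$, a condition of codimension two.

Write $z=(u,v)$ and $\Gamma(z)=u\times v$. Given an $\varepsilon$-Jensen set, let $U$ be the set of $z$ with $|z|\leqslant1/2$ such that $(z,\Gamma(z))$ belongs to it. Considering midpoints gives $|\Gamma(z-z')|\leqslant4\sqrt\varepsilon$ for $z,z'\in U$.

Write $\Gamma_i(z)=\langle u,G_iv\rangle=\frac12Q_i[z]$, with $G_i$ skew-symmetric and $Q_i$ symmetric. Fix $z_0\in U$, and let $L$ be any $6\times6$ matrix with columns in $U-z_0$. By polarization, $L^\top Q_iL=O(\sqrt\varepsilon)$.

The $18\times18$ matrix $Q=\sum_iQ_i\otimes G_i$ is invertible. Indeed, its diagonal blocks vanish, and its off-diagonal blocks are $\pm\sum_iG_i\otimes G_i$. This last sum acts on $3\times3$ matrices as the invertible map $Z\mapsto(\operatorname{tr}Z)I-Z^\top$. Now

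$$(\det L)^6\det Q=\det\Big(\sum_iL^\top Q_iL\otimes G_i\Big)=O(\varepsilon^9),$$

so $|\det L|=O(\varepsilon^{3/2})$.

Choose $L$, with columns in $\overline U-z_0$, to maximize $|\det L|$. If the maximum is zero, $\overline U$ lies in a hyperplane. Otherwise Cramer's rule gives $\overline U-z_0\subset L[-1,1]^6$. In both cases $\overline U$ has volume $O(\varepsilon^{3/2})$. The sets $U$ arising from a cover of $B_1$ must cover the ball $|z|\leqslant1/2$, and Lemma 2.1 gives the result. □

## 6. Conclusion

The worst-case number of convex majorants needed to capture all local minimizers has exponent $e(n,q,s)$, for every dimension, rank and order of smoothness. The upper bound is an existence result. Its constants come from compactness, and we give no algorithm for finding the family.

Three questions are left open. We do not know whether the arbitrarily small loss in the exponent can be removed. When only optimal values matter, Theorem 5.1 is shown to be sharp only in the range stated there. Finally, the index bound in Theorem 5.2 holds on $K$ alone. If it is imposed on a neighborhood of $K$ and $f$ is $C^\infty$, Proposition 5.3 excludes the exponent $q/2$ in general, but some other exponent depending only on $q$ remains possible.
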